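\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.2cm,bottom=2.3cm,left=2.7cm,right=2.7cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{The Age of a Stable Matching:\\
Scarcity Reversals in Marriage and Many-to-One Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that a matching market is assembled by repeated entries and exits of
its own agents, and that proposal chains restore stability after each event.
Every event makes one side scarcer. We define the age of a stable matching as
the least number of times that the direction of scarcity must reverse on the
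way from the empty market to that matching. We ask how large a finite age can
be when preferences are strict and lists may be incomplete.

Among marriage markets with at most \(n\) agents, the largest finite age is
\(\Theta(n^2)\). Among responsive many-to-one markets in which a hospital
enters and exits with all of its seats, it is \(2^{\Theta(n)}\), and deciding
whether a given stable matching has any such history is PSPACE-complete. The
exponential lower bound and the hardness hold when all capacities are at most
two. They also hold when only one hospital has more than one seat.

A single observed matching can therefore reveal that a market has either had
participants who are now gone or passed through exponentially many reversals
of scarcity.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A stable matching carries information about the past of its market. If all
hospitals opened before any doctor arrived, proposal chains produce the
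doctor-optimal matching. The opposite order produces the hospital-optimal one.
Any other stable matching shows that the advantage has moved back and forth
between the two sides. How many such swings can one matching reveal?

Two lines of work lead to this question. The first concerns sequential
arrival. Building on \citet{RothVandeVate1990}, \citet{Ma1996} observes that
some stable matchings arise from no order of arrival; see also
\citet{KlausKlijn2007}. \citet{Cheng2016} proves that recognizing those that do
arise is NP-complete in marriage markets. Each agent moves once in these
papers, so the length of a history is not at issue.

The second line allows departures. \citet{BlumRothRothblum1997},
\citet{Cantala2004}, and \citet{BoyleEchenique2009} describe how one-to-one and
many-to-one markets regain stability after the population changes.
\citet{Yang2026} joins such changes into histories in which agents come and go
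repeatedly. Yang classifies events by the side that they make scarcer and
exhibits a stable matching that no number of reversals in this orientation can
produce. If suitably designed temporary agents are admitted, every stable
matching of a responsive market can be produced. That paper does not ask how
many reversals are needed when the market's own agents do suffice.

We call this number the \emph{age} of the matching. Our first result is a
benchmark. In a marriage market with \(n\) agents, every reachable stable
matching has a history with at most \((n^2+1)/2\) events, and some require
\(\Omega(n^2)\) reversals.

Responsive many-to-one markets usually inherit the properties of marriage
markets, because a hospital can be split into seats. Our second and main result
shows that the bound on age is not inherited when a hospital opens and closes
as a unit. There are markets with exactly three stable matchings, all
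reachable, of which two need at most one reversal and the third needs
exponentially many. Write \(A_1(n)\) and \(A(n)\) for the largest finite age in
marriage markets and in responsive many-to-one markets with at most \(n\)
agents. We prove that
\[
  A_1(n)=\Theta(n^2)
  \qquad\text{and}\qquad
  A(n)=2^{\Theta(n)}.
\]
Capacities of at most two suffice for the exponential bound. So does one large
hospital in an otherwise one-to-one market.

Our third result is that reachability is PSPACE-complete under either of these
two restrictions. Unless NP equals PSPACE, reachable matchings in many-to-one
markets thus have no short, efficiently checkable certificates of any kind.

The constructions use Yang's unreachable matching as a lock. We attach one
hospital that can set the lock, and we arrange that the lock is upset whenever
certain other agents are left without enough partners. Once the lock has been
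set for the last time, the rest of the market must travel to its terminal
population without upsetting it. A hospital with two or more seats can be
prevented from closing during this journey, and its seats then store the state
of a long computation.

Length and complexity have also been studied for blocking-pair dynamics in a
fixed population. \citet{HoeferWagner2014} obtain NP-completeness results for
reaching a prescribed matching, and \citet{HoeferWagner2017} obtain
exponentially long paths when a social network restricts the admissible
deviations. In our model deviations are unrestricted and every date ends in a
stable matching. We take from \citet{Gopalan2009} both the problem from which
we reduce and the idea behind our long instances.

Section~\ref{sec:model} introduces histories and age. Section~\ref{sec:lock}
builds the lock. Section~\ref{sec:marriage} treats marriage markets, and
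Section~\ref{sec:many} treats many-to-one markets.
Section~\ref{sec:discussion} draws consequences and states what remains open.

\section{Markets, Histories, and Age}
\label{sec:model}

\subsection{Responsive markets}

A market \(M=(D,H,q,\succ)\) has finitely many doctors \(D\) and hospitals
\(H\). We write \(|M|=|D|+|H|\). Each doctor has capacity one, and hospital
\(h\) has capacity \(q_h\geq1\). A hospital is \emph{large} if \(q_h\geq2\). A
\emph{marriage market} has no large hospital. Each agent has a strictly ordered
list of acceptable agents on the other side and chooses the best of those
available, up to its capacity. One-sided acceptability affects nothing below,
so we assume that acceptability is mutual.

A matching is a set of acceptable pairs that respects capacities. An agent is
\emph{full} if its number of partners equals its capacity. An acceptable pair
outside the matching \emph{blocks} if each member is not full or prefers the
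other member to one of its partners. A matching without blocking pairs is
\emph{stable}. We use the following part of the rural hospitals theorem
\citep{GaleSotomayor1985,RothSotomayor1990}.
\begin{enumerate}[leftmargin=3.2em]
\item[(RH)] Each agent has the same number of partners in all stable matchings
of a market.
\end{enumerate}

A \emph{population} is a set \(X\subseteq D\cup H\), and \(M[X]\) is the
submarket that it induces. We write \(X+a\) and \(X-a\) for the addition and
removal of an agent, and \(V(F)\) for the set of agents covered by a set \(F\)
of pairs.

\subsection{Events and continuations}

An \emph{event} is the entry or exit of one agent. A hospital enters or exits
with all of its seats. In the terminology of \citet{Yang2026}, the entry of a
doctor and the exit of a hospital are \emph{\(H\)-scarcity oriented}. After
these events the doctors are the \emph{proposers} and the hospitals are the
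\emph{recipients}. The other two kinds of event are \emph{\(D\)-scarcity
oriented}, and the roles are exchanged.

The \emph{continuation} after an event starts from the previous stable
matching, less the pairs of any agent who has left. At each step, a proposer
that is not full approaches the best agent present on its list who is not its
partner and has not rejected it in this continuation. The recipient keeps the
best of its partners and the proposer, up to capacity, and rejects the one left
over, if any. The continuation ends when no proposal is possible. Our results
hold whatever the order in which proposers move.

In a marriage market this is Yang's proposal chain. For many-to-one markets,
Yang needs and specifies only chains started by a doctor; we apply the same
rule to both sides. Continuations have two standard properties.
\begin{enumerate}[leftmargin=3.2em]
\item[(C1)] Once a recipient is full with partners that it prefers to a given
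proposer, it remains so for the rest of the continuation.
\item[(C2)] At every step, no full proposer belongs to a blocking pair. The
final matching is stable.
\end{enumerate}
The first is immediate. For the second, suppose that a proposer prefers a
nonpartner \(c\) to one of its current partners. Either \(c\) has rejected it
in this continuation, or the same preference held before the event, when
stability made \(c\) full with better partners. By (C1), the pair does not
block. At the end, a proposer that is not full has been rejected by every
nonpartner present on its list. Stability before the event and (C1) also show
that a proposer who was present and unmatched before the event is refused by
everyone.

\begin{definition}[History and age]
A \emph{history} of a stable matching \(\mu\) of \(M\) is a sequence
\((X_t,\mu_t)_{t=0}^T\) that starts with the empty population, ends at
\((D\cup H,\mu)\), and proceeds at each date by one event and its continuation.
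If a history exists, \(\mu\) is \emph{reachable}. A \emph{reversal} is a pair
of consecutive events with opposite orientations. The \emph{age} of \(\mu\) is
the least number of reversals in a history of \(\mu\), and is infinite if there
is no history.
\end{definition}

These are Yang's terminal-agent histories: no agent from outside \(M\) takes
part.

We shall steer histories by means of the next lemma. For marriage markets it
can be derived from the description of the outcome of a chain in
\citet{BlumRothRothblum1997}. We give a direct proof that allows large
hospitals.

\begin{lemma}[Persistence]
\label{lem:persistence}
Let \(\mu\) be stable in \(M[X]\), and let \(F\subseteq\mu\) cover only agents
of capacity one. Suppose that an event changes \(X\) to \(X'\) and that some
stable matching of \(M[X']\) contains \(F\). Then the continuation from \(\mu\)
preserves \(F\).
\end{lemma}

\begin{proof}
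Call an agent \(a\notin V(F)\) \emph{exposed} if some member of \(V(F)\)
prefers \(a\) to its partner in \(F\). Let \(\theta(a)\) be the best such
member on \(a\)'s list. Form a market \(M'\) on the agents outside \(V(F)\) by
deleting each pair in which an exposed member \(a\) ranks the other member
below \(\theta(a)\).

If a stable matching of a submarket of \(M\) contains \(F\), then every exposed
agent \(a\) present is full and prefers all its partners to \(\theta(a)\). The
pairs outside \(F\) therefore form a stable matching of the corresponding
submarket of \(M'\). This applies to \(\mu\). It also applies to \(X'\), so by
(RH) every stable matching of \(M'[X'\setminus V(F)]\) fills every exposed
agent present.

No pair of \(F\) can break before some exposed \(a\) proposes to \(\theta(a)\).
Suppose that such a proposal occurs, and consider the first. Until then no
deleted pair has formed: no exposed proposer has gone below its threshold, and
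every exposed recipient is full with partners above its threshold. Apart from
refused proposals, the process so far is thus the beginning of a continuation
in \(M'\). In that continuation, \(a\) is not full and has nobody left to
approach. Completing it gives a stable matching of \(M'[X'\setminus V(F)]\) in
which \(a\) is not full, a contradiction.
\end{proof}

\section{A Three-by-Three Market Can Constrain a Whole History}
\label{sec:lock}

Our lower bounds start from the cyclic market of \citet{GaleShapley1962}, whose
middle matching \citet{Yang2026} shows to be unreachable.

\begin{example}[The lock]
\label{ex:lock}
Take doctors \(m_0,m_1,m_2\) and capacity-one hospitals \(w_0,w_1,w_2\). With
indices modulo three, the lists are
\[
  m_i:\ w_{i-1}\succ w_i\succ w_{i+1},
  \qquad
  w_i:\ m_{i-1}\succ m_i\succ m_{i+1}.
\]
There are three stable matchings. One gives the doctors their first choices,
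one gives the hospitals theirs, and the third is
\[
  \lambda=\{(m_0,w_0),(m_1,w_1),(m_2,w_2)\}.
\]
When \(w_0\) is absent, the only stable matching is
\(\{(m_0,w_1),(m_1,w_2)\}\).
\end{example}

\subsection{From population puzzles to histories}

\begin{definition}[Puzzle]
A \emph{puzzle} consists of a market \(N\) together with:
\begin{enumerate}[label=(\roman*)]
\item a set of \emph{guarded} agents;
\item a set of \emph{conflicts}, each consisting of a doctor and a capacity-one
hospital that are unacceptable to each other in \(N\);
\item a \emph{key} \(z\), which is an unguarded capacity-one hospital of \(N\)
with an empty list;
\item a starting population \(S^*\).
\end{enumerate}
A population \(S\) is \emph{safe} if it contains no conflict and all its
guarded members are full in the stable matchings of \(N[S]\). We require that
\(S^*\) be safe, contain every large hospital, omit \(z\), and have a unique
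stable matching. A \emph{solution} is a sequence of events that leads from
\(S^*\), through safe populations only, to a safe population containing \(z\).
\end{definition}

By (RH), safety depends on the population alone. Reversals in a solution are
counted as in a history.

\begin{lemma}[Lock lemma]
\label{lem:lock}
From a puzzle one can construct, in polynomial time, a market \(M\) with at
most \(2|N|+6\) agents, the same large hospitals with the same capacities, and
exactly three stable matchings. Two of them have age at most one. The third,
\(\mu^0\), is reachable if and only if the puzzle has a solution. If every
solution has at least \(R\) reversals, then every history of \(\mu^0\) has at
least \(R\) reversals after the last event involving an agent of the lock.
\end{lemma}

\begin{proof}
\textit{Step 1: Construct the market.}
For each agent \(a\) of \(N\) outside \(S^*\), add a capacity-one agent \(a^*\)
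on the other side who lists only \(a\). Such private partners are also the
scaffolding device of \citet{Yang2026}; ours belong to the terminal market.
Call the pairs \(\{a,a^*\}\) and the conflicts \emph{priority pairs}. Order
them linearly, with the conflicts last. Make each of them acceptable, and let
each agent put its priority partners at the top of its list, in this order.
Only agents of capacity one are involved.

Next add the lock of Example~\ref{ex:lock}. Every guarded hospital appends
\(m_1\) to the end of its list, and every guarded doctor appends \(w_1\). The
agents \(m_1\) and \(w_1\) rank these guarded agents above the lock agents, in
any order. Finally, \(z\) appends \(m_0\), whose list becomes
\[
  m_0:\ w_2\succ w_0\succ z\succ w_1 .
\]

\textit{Step 2: Describe the stable matchings of submarkets.}
For a population \(X\) of \(M\), scan the priority pairs contained in \(X\) in
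order, and select each one that is disjoint from those already selected. Call
the resulting matching \(\gamma(X)\). Let \(E(X)\) be the set of agents of
\(N\) that lie in \(X\) and are not covered by \(\gamma(X)\). It contains no
conflict.

Let \(\mu\) be stable in \(M[X]\). By induction along the order, the priority
pairs of \(\mu\) are exactly those of \(\gamma(X)\): a selected pair missing
from \(\mu\) would block, and an unselected pair meets an earlier selected one.
Moreover, the pairs of \(\mu\) that are acceptable in \(N\) form a stable
matching of \(N[E(X)]\). Indeed, any other partner of a member of \(E(X)\) is a
lock agent and is last on that member's list, so a pair blocking in
\(N[E(X)]\) would block \(\mu\). Two consequences follow.
\begin{enumerate}[label=(\alph*)]
\item If \(E(X)\) is unsafe, no stable matching of \(M[X]\) contains
\(\lambda\). A guarded agent that is not full would block with \(m_1\) or
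\(w_1\).
\item If \(E(X)\) is safe, the stable matchings of \(M[X]\) are exactly the
unions of \(\gamma(X)\), a stable matching of \(N[E(X)]\), and a stable
matching among the lock agents present, joined by \(z\) if \(z\in E(X)\). This
is because every guarded agent present is full with partners that it prefers to
the lock. In particular, if all six lock agents are present, some stable
matching contains \(\lambda\).
\end{enumerate}
For the full population, \(E(X)=S^*\). Hence \(M\) has exactly three stable
matchings, and we let \(\mu^0\) be the one containing \(\lambda\). The other
two are optimal for the doctors and for the hospitals. They are reached by
letting one side enter before the other, which runs deferred acceptance.

\textit{Step 3: Track the effect of one event.}
We claim that an event either leaves \(E(X)\) unchanged or changes it by one
event of the same orientation. An exit undoes an entry, so it suffices to
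compare \(X\) with \(X+a\).

Consider the earliest pair in a component of the symmetric difference of
\(\gamma(X)\) and \(\gamma(X+a)\). If it did not contain \(a\), the scan that
omitted it would have selected an earlier pair meeting it. That pair would lie
in the same component, which is impossible. The symmetric difference is
therefore empty or a single alternating path starting at \(a\). The set of
uncovered agents present thus gains one agent on \(a\)'s side or loses one on
the other side. This proves the claim.

\textit{Step 4: Extract a solution from a history.}
Take a history of \(\mu^0\), and let \(t\) be the first date from which all its
matchings contain \(\lambda\). In the continuation leading to \(\mu_t\),
consider the proposal that completes \(\lambda\). Say that it forms
\((m_i,w_i)\).

Suppose that doctors propose. Just before this proposal, \(m_{i+1}\) holds
\(w_{i+1}\) and prefers \(w_i\). By (C2), \(w_i\) holds a doctor it prefers to
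\(m_{i+1}\). Since \(w_i\) accepts \(m_i\), that doctor lies strictly between
\(m_i\) and \(m_{i+1}\) on its list. There is no such doctor.

So hospitals propose. By the same argument, \(m_i\) holds a hospital strictly
between \(w_i\) and \(w_{i+1}\) on her list. Hence \(i=0\), and the hospital is
\(z\). At this moment \(z\) is full and holds the last doctor on its list. By
(C2) and (C1), nobody accepts \(z\) after \(m_0\) rejects it. Thus \(z\) is
unmatched in \(\mu_t\), and so \(z\in E(X_t)\).

By (a), the populations \(E(X_T),E(X_{T-1}),\ldots,E(X_t)\) are safe. By
Step~3 they form a solution once consecutive repetitions are deleted. Reading
events backward flips every orientation and preserves the number of reversals,
and deleting events cannot increase that number. The history therefore has at
least as many reversals after date \(t\) as this solution has. No lock agent
enters or exits after date \(t\).

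\textit{Step 5: Build a history from a solution.}
Let \(S^*=S_0,\ldots,S_p\) be a solution, stopped when \(z\) first appears, so
that \(S_p=S_{p-1}+z\). Let the members of \(S_{p-1}\) enter in any order,
followed by the lock agents other than \(w_0\). By (b) and
Example~\ref{ex:lock}, the matching now contains \((m_0,w_1)\) and
\((m_1,w_2)\), and \(m_2\) is unmatched. Let \(w_0\) enter. It obtains \(m_2\).

Now let \(z\) enter. None of its priority partners is present, so it takes
\(m_0\) from \(w_1\). The guarded doctors refuse \(w_1\), which takes \(m_1\)
from \(w_2\). Then \(w_2\) takes \(m_2\) from \(w_0\), and \(w_0\) takes
\(m_0\) from \(z\). The matching now contains \(\lambda\).

Follow the solution backward from \(S_p\) to \(S^*\). Then, for each agent
\(a\) of \(N\) outside \(S^*\), let \(a^*\) enter and then \(a\). Throughout
these events \(E(X)\) is safe. By (b) and Lemma~\ref{lem:persistence},
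\(\lambda\) survives, so the history ends at \(\mu^0\).
\end{proof}

\subsection{Relays}

Both of our puzzles are made of the same parts. Besides the key, there are
hospitals called \emph{homes}, doctors called \emph{tokens} and
\emph{substitutes}, and one or more disjoint \emph{relays}. A relay of length
\(L\) has doctors \(f_1,\ldots,f_L\) and disjoint nonempty \emph{layers}
\(G_1,\ldots,G_L\) of capacity-one hospitals. Each token is assigned one home,
each home one substitute, and each substitute one relay. The lists are as
follows, with an arbitrary order inside each group and \(G_{L+1}=\varnothing\).
\[
\begin{array}{ll}
\text{token:} & \text{her home},\\
\text{home:} & \text{its tokens}\succ\text{its substitute},\\
\text{substitute:} & \text{her homes}\succ G_1\text{ of her relay},\\
g\in G_1: & \text{the substitutes of the relay}\succ f_1,\\
g\in G_i,\ i\geq2: & f_{i-1}\succ f_i,\\
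f_i: & G_i\succ G_{i+1}.
\end{array}
\]
All agents are guarded except the key and the last doctor \(f_L\) of each
relay.

A population is \emph{settled} if it consists of some homes and, for each of
them, exactly as many of its tokens as it has seats. It has a unique stable
matching. A \emph{stack} is an initial segment, possibly empty, of a sequence
\[
  f_L,\ g_L,\ f_{L-1},\ g_{L-1},\ \ldots,\ f_1,\ g_1
  \qquad(g_i\in G_i)
\]
in one relay. It is \emph{complete} if it is the whole sequence. To
\emph{build} a stack is to let its members enter in this order. To
\emph{dismantle} it is to let them exit in the reverse order.

\begin{lemma}[Relay lemma]
\label{lem:relay}
In a puzzle made of these parts, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that \(S\) and \(S+x\) are safe, where \(x\notin S\) is a token.
Then \(S\) contains the substitute of \(x\)'s home, all doctors of that
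substitute's relay, and a hospital from each of its layers.
\item Let \(B\) be settled, let \(e\) be a substitute, and let \(K\) be a stack
in her relay. Each of the following populations is safe if it contains no
conflict: \(B\cup K\); \((B+e)\cup K\), if \(K\) is complete; and
\((B-x+e)\cup K\), if \(x\in B\) is a token whose home has substitute \(e\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let \(x\) enter a stable matching of \(N[S]\). Every hospital present
with a nonempty list is guarded and hence full. The chain started by \(x\)
therefore ends with an unmatched doctor, who must be the last doctor of a
relay.

A rejected token would stay unmatched, so the home of \(x\) accepts \(x\) and
rejects its substitute. A full hospital refuses the last doctor on its list.
Hence a substitute can be accepted only in \(G_1\), where she displaces \(f_1\)
or another substitute of the same relay. Likewise \(f_i\) can be accepted only
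in \(G_{i+1}\), where she displaces \(f_{i+1}\). To arrive at \(f_L\), the
chain must pass through every layer and every doctor of the relay.

For (ii), match the tokens to their homes, and in the third case give \(e\) the
seat of \(x\). A home that does not hold \(e\) is full of tokens and does not
want her. In the third case, \(e\) prefers her seat to \(G_1\).

In the first and third cases, if \(K\) ends with a hospital, match each \(f_i\)
in \(K\) to \(g_i\). Every relay doctor then has her best hospital present. If
\(K\) ends with a doctor, and also in the second case with \(f_0=e\), match
each \(g_i\) in \(K\) to \(f_{i-1}\). Every relay hospital then has its best
doctor present. In all cases the matching is stable, and everybody except
possibly \(f_L\) is full.
\end{proof}

\section{Quadratic Age in Marriage Markets}
\label{sec:marriage}

When all capacities are one, any history can be replaced by one that installs
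the target pairs one at a time, each at linear cost.

\begin{theorem}[Age in marriage markets]
\label{thm:marriage}
Every reachable stable matching of a marriage market with \(n\) agents has a
history with at most \((n^2+1)/2\) events. For every \(k\geq2\), some marriage
market with at most \(14k+8\) agents has a reachable stable matching of age at
least \(k(k-1)\). Hence \(A_1(n)=\Theta(n^2)\).
\end{theorem}

\begin{proof}
Fix a history of \(\mu\) and a nonempty \(F\subseteq\mu\). We shall find
\(F^-\subset F\), with one pair fewer, such that at most \(2(n-2|F|+1)\) events
lead from \((V(F^-),F^-)\) to \((V(F),F)\).

\textit{Step 1: Find an alternating path.}
Let \((X,\nu')\) be the first state of the history with \(F\subseteq\nu'\). In
the continuation leading to it, let \(\nu\) be the matching just before the
proposal that completes \(F\). Say that \(a_0\) makes this proposal to \(a_1\),
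and let \(F^-\) consist of the other pairs of \(F\). There is only one chain,
so every unmatched proposer other than \(a_0\) was present and unmatched before
the event. Together with (C2), this shows that \(\nu\) is stable in
\(M[X-a_0]\). By (C1),
\begin{equation}
\label{eq:refused}
\text{each agent in \(X\) whom \(a_0\) prefers to \(a_1\) prefers its
\(\nu\)-partner to \(a_0\).}
\end{equation}

The component of \(a_0\) in the symmetric difference of \(\nu\) and \(\nu'\) is
a path \(a_0,a_1,\ldots,a_p\). The pair \(\{a_j,a_{j+1}\}\) lies in \(\nu'\)
for even \(j\) and in \(\nu\) for odd \(j\). The path avoids \(V(F^-)\), so
\(p\leq n-2|F|+1\). Put \(P_j=\{a_j,\ldots,a_p\}\), with
\(P_{p+1}=\varnothing\).

\textit{Step 2: Install the missing pair.}
The set \(V(F^-)\cup P_j\) is closed under taking \(\nu'\)-partners when \(j\)
is even, and under taking \(\nu\)-partners when \(j\) is odd. Restricting
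\(\nu'\) or \(\nu\) therefore gives a stable matching of this population that
contains \(F^-\). Starting from \((V(F^-),F^-)\), let \(a_p,\ldots,a_1,a_0\)
enter in this order. By Lemma~\ref{lem:persistence}, \(F^-\) survives.

We claim that \(a_0\) ends with \(a_1\). This rests on the known fact that a
last entrant obtains its best stable partner
\citep{BlumRothblum2002,BiroCechlarovaFleiner2008}, and the direct argument is
short. Let \(Y=V(F^-)\cup P_0\). If \(a_0\)'s list is cut just after \(a_1\),
the restriction of \(\nu'\) to \(Y\) remains stable. By (RH), \(a_0\) does not
exhaust the shortened list in the continuation. It therefore obtains \(a_1\) or
better with the original list as well. If the list is cut just before \(a_1\),
the restriction of \(\nu\) to \(Y\) is stable by \eqref{eq:refused} and leaves
\(a_0\) unmatched. By (RH), no stable matching of \(M[Y]\) gives \(a_0\) a
partner better than \(a_1\). The claim follows, and the matching now contains
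\(F\).

\textit{Step 3: Remove the other agents of the path.}
Let \(a_2,\ldots,a_p\) exit in this order. Each population \(V(F)\cup P_j\)
with \(j\geq2\) has a stable matching containing \(F\). For even \(j\),
restrict \(\nu'\). For odd \(j\), take \(F\) together with the pairs of \(\nu\)
inside \(P_j\). Here \(a_0\) is in no blocking pair by \eqref{eq:refused}. Any
other blocking pair would block \(\nu\), because \(a_1\) is better off than in
\(\nu\) and the remaining agents keep their assignments.

By Lemma~\ref{lem:persistence}, we arrive at \((V(F),F)\). Steps~2 and~3 use
\((p+1)+(p-1)=2p\) events, as required.

\textit{Step 4: Count the events.}
Let \(r=|\mu|\). Applying the above to \(F=\mu\), then to \(F^-\), and so on,
gives a route from the empty market to \((V(\mu),\mu)\). Let the remaining
\(n-2r\) agents enter. The matching stays equal to \(\mu\) by
Lemma~\ref{lem:persistence} and (RH). The number of events is at most
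\[
  \sum_{i=1}^{r}2(n-2i+1)+(n-2r)
  =2r(n-1-r)+n
  \leq\frac{n^2+1}{2}.
\]

\textit{Step 5: Prove the lower bound.}
Take capacity-one homes \(h_1,\ldots,h_k\). Home \(h_j\) has one token \(x_j\)
and its own substitute \(e_j\). There are two relays of length \(k\) with
one-element layers, one for the substitutes of odd index and one for those of
even index. The conflicts are:
\begin{itemize}
\item \(e_j\) with \(h_{j-1}\), for \(j\geq2\);
\item the last doctor of each relay with every hospital of the other relay;
\item \(x_k\) with the key.
\end{itemize}
Let \(S^*\) consist of all homes and tokens. The puzzle has \(7k+1\) agents.

It has a solution. For \(j=1,\ldots,k\) in turn, build the complete stack of
\(e_j\)'s relay, add \(e_j\), remove \(x_j,h_j,e_j\) in this order, and
dismantle the stack. Then add the key. Lemma~\ref{lem:relay}(ii) shows that all
these populations are safe.

Now consider any solution. It must remove \(x_k\). When \(x_j\) is first
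removed, \(e_j\) is present by Lemma~\ref{lem:relay}(i). If \(j\geq2\), then
\(h_{j-1}\) is absent at that time, and so is the guarded token \(x_{j-1}\).
Hence \(x_1,\ldots,x_k\) are first removed at dates \(t_1<\cdots<t_k\). At
\(t_j\), the whole relay of \(e_j\) is present, so all hospitals of the other
relay are absent. At least \(2k\) relay hospitals therefore enter or exit
between \(t_{j-1}\) and \(t_j\). There are thus at least \(2k(k-1)+k\) events
up to date \(t_k\).

The key is absent up to that date, so all hospitals present are matched and at
most two doctors are unmatched. The number of doctors minus the number of
hospitals stays in \(\{0,1,2\}\). Events of one orientation raise this
difference by one, and events of the other lower it by one. No three
consecutive events can share an orientation. The solution consequently has at
least \(k(k-1)+k/2-1\geq k(k-1)\) reversals. Lemma~\ref{lem:lock} completes the
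proof.
\end{proof}

\begin{remark}
A history of polynomial length can be checked in polynomial time. Reachability
in marriage markets therefore lies in NP.
\end{remark}

\section{Exponential Age in Many-to-One Markets}
\label{sec:many}

In the last construction, a home could close once its only token had been
replaced by the substitute. A large home cannot close in this way, because the
substitute fills only one seat. Its tokens can then only be exchanged one at a
time, and the relay can check every exchange.

Consider variables \(u_1,\ldots,u_Q\) with values in \(\{0,\ldots,b-1\}\),
where \(b\geq2\). A \emph{term} prescribes values for some of the variables. A
\emph{constraint} is a nonempty set of terms, and an assignment satisfies it by
agreeing with at least one of them. For a system \(\Phi\) of constraints, let
\(\Gamma(\Phi)\) be the graph on the satisfying assignments in which two
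assignments are adjacent if they differ in exactly one variable.

\begin{lemma}[Seats store assignments]
\label{lem:store}
Let \(\Phi\) have \(c\) constraints and \(\tau\) terms in total, and let
\(s,t\) be vertices of \(\Gamma(\Phi)\). Let \(q_1,\ldots,q_r\geq2\) be
integers with sum \(Q\). There is a puzzle with \(r+2bQ+Q+c+\tau+2\) agents,
constructible in time polynomial in that number, whose large hospitals have
capacities \(q_1,\ldots,q_r\). It has a solution if and only if \(s\) and \(t\)
are connected in \(\Gamma(\Phi)\). If their distance is \(\delta\), every
solution has at least \(2\delta-3\) reversals.
\end{lemma}

\begin{proof}
For each variable \(u_j\), add to \(\Phi\) the trivial constraint whose \(b\)
terms are \(u_j=0,\ \ldots,\ u_j=b-1\). This does not change \(\Gamma(\Phi)\).

Take homes \(h_1,\ldots,h_r\) with the given capacities, and partition the
variables so that \(h_i\) receives \(q_i\) of them. For each variable \(u_j\)
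and value \(a\), create a token \(x_{j,a}\) at the home of \(u_j\). All homes
share one substitute \(e\). Her relay has one layer for each constraint, with
one hospital for each term of that constraint. The hospital of a term conflicts
with \(x_{j,a}\) whenever the term prescribes a value other than \(a\) for
\(u_j\).

For an assignment \(u\), let \(B(u)\) be the settled population consisting of
all homes and the tokens \(x_{j,u_j}\). Put \(S^*=B(s)\), and let the key
conflict with every token outside \(B(t)\). There are \(r\) homes, \(bQ\)
tokens, \(Q+c\) relay doctors, \(bQ+\tau\) relay hospitals, one substitute, and
the key.

Suppose first that \(s\) and \(t\) are connected. Let \(u\) and \(v\) be
adjacent vertices that differ in variable \(j\). Starting from \(B(u)\), build
a complete stack from terms with which \(u\) agrees, add \(e\), remove
\(x_{j,u_j}\), and dismantle the stack. By Lemma~\ref{lem:relay}(ii), this
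leads through safe populations to
\[
  B(u)-x_{j,u_j}+e=B(v)-x_{j,v_j}+e .
\]
Running the same procedure for \(v\) backward leads on to \(B(v)\). We can thus
pass from \(B(s)\) to \(B(t)\) and add the key.

Conversely, take any solution. In a safe population containing \(h_i\), that
home is full and so holds at least \(q_i-1\geq1\) tokens. Its exit would leave
a guarded token unmatched. Hence all homes are present throughout. Every token
present has a seat, all \(Q\) seats are filled, and \(e\) fills at most one.
The number of tokens present is therefore always \(Q\) or \(Q-1\). Exits and
entries of tokens must alternate, beginning with an exit.

Just after a token enters, each layer has a hospital present, by
Lemma~\ref{lem:relay}(i). None of these hospitals conflicts with a token
present. The trivial constraints show that there is at most one token for each
variable, so the \(Q\) tokens describe an assignment. The other layers show
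that this assignment satisfies \(\Phi\).

Let \(u^1,\ldots,u^p\) be the assignments obtained at the successive token
entries, and let \(u^0=s\). Consecutive ones differ in at most one variable. At
the end of the solution, at least \(Q-1\) tokens of \(B(u^p)\) are present, and
they lie in \(B(t)\) because the key is present. So \(u^p\) is equal or
adjacent to \(t\). Thus \(s\) and \(t\) are connected and \(p\geq\delta-1\).
The solution contains at least \(2p\) token events of alternating orientations,
and hence at least \(2p-1\geq2\delta-3\) reversals.
\end{proof}

The next lemma adapts the doubling construction of \citet{Gopalan2009} to \(b\)
values and to constraints of our form.

\begin{lemma}[A long path]
\label{lem:path}
For \(b\geq2\) and \(k\geq0\), there is a system \(\Phi_k\) with \(2k\)
variables, \(k\) constraints, and \((2b-1)k\) terms such that
\(\Gamma(\Phi_k)\) is a path of length \(2(b^k-1)\).
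\end{lemma}

\begin{proof}
For \(k=0\), the graph is a single vertex. Suppose that \(\Gamma(\Phi_{k-1})\)
is a path with ends \(s\) and \(t\). Add two variables \(v,v'\) and one
constraint with the following terms:
\begin{itemize}
\item for \(0\leq a\leq b-1\), the term \((v,v')=(a,a)\);
\item for \(0\leq a\leq b-2\), the term that prescribes \((v,v')=(a,a+1)\) and
sets the old variables to \(t\) if \(a\) is even and to \(s\) if \(a\) is odd.
\end{itemize}
The permitted values of \((v,v')\) are \((0,0),(0,1),(1,1),\ldots,(b-1,b-1)\).
Two of them differ in exactly one coordinate if and only if they are
consecutive in this list. So \(\Gamma(\Phi_k)\) consists of \(b\) copies of the
old path, joined end to end through \(b-1\) further vertices. Its length is
\(2b(b^{k-1}-1)+2(b-1)=2(b^k-1)\).
\end{proof}

\begin{theorem}[Age under responsiveness]
\label{thm:exponential}
Let \(b\geq2\), \(r\geq1\), and \(q_1,\ldots,q_r\geq2\) be integers, and put
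\(Q=q_1+\cdots+q_r\). There is a market with at most \(8bQ+10\) agents whose
large hospitals have capacities \(q_1,\ldots,q_r\) and which has exactly three
stable matchings. Two have age at most one. The third is reachable and has age
at least
\[
  4\,b^{\lfloor Q/2\rfloor}-7 .
\]
Conversely, in any market with \(n\) agents, every reachable stable matching
has a history with \(2^{O(n)}\) events. Hence \(A(n)=2^{\Theta(n)}\). The same
order holds among markets with all capacities at most two, and among markets
with one large hospital.
\end{theorem}

\begin{proof}
Let \(k=\lfloor Q/2\rfloor\), and let \(s,t\) be the ends of
\(\Gamma(\Phi_k)\). If \(Q\) is odd, add an unconstrained variable on which
\(s\) and \(t\) agree. Their distance remains \(2(b^k-1)\).
Lemma~\ref{lem:store} gives a solvable puzzle in which every solution has at
least \(4b^k-7\) reversals. Its number of agents is
\[
  r+2bQ+Q+2bk+2\leq3bQ+\tfrac32Q+2\leq4bQ+2 .
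\]
Lemma~\ref{lem:lock} gives the required market. Taking \(b=2\) and \(Q\) even,
with either \(q_1=\cdots=q_r=2\) or \(r=1\), gives both exponential lower
bounds.

For the upper bound, a history with the fewest events never repeats a state
\((X_t,\mu_t)\). \citet{KarlinOveisGharanWeber2018} prove that, for an absolute
constant \(C\), a marriage market with complete lists and \(m\) agents on each
side has at most \(C^m\) stable matchings. To apply this to \(M[X]\), split the
hospitals into seats, which preserves the number of stable matchings
\citep[Chapter~5]{RothSotomayor1990}. Delete the unmatched doctors and seats,
which are the same in all stable matchings by (RH). Then complete the lists by
appending the missing agents. Distinct stable matchings remain distinct and
stable. There are therefore at most \(2^nC^n\) states.
\end{proof}

\begin{remark}[Few large hospitals]
With the capacities fixed and \(b\) increasing, the theorem gives ages
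\(\Omega(n^{\lfloor Q/2\rfloor})\). Three hospitals with two seats each already
break the quadratic bound of Theorem~\ref{thm:marriage}.
\end{remark}

\begin{theorem}[Complexity of reachability]
\label{thm:pspace}
It is PSPACE-complete to decide whether a given stable matching of a responsive
many-to-one market is reachable. It is also PSPACE-complete to decide whether
all stable matchings of a given market are reachable. Both problems remain
PSPACE-hard for markets with exactly three stable matchings, under either of
the following restrictions:
\begin{enumerate}[label=(\roman*)]
\item every capacity is at most two;
\item only one hospital has capacity greater than one.
\end{enumerate}
\end{theorem}

\begin{proof}
A state has polynomial size, and a continuation takes polynomial time. Guessing
the events one at a time decides reachability in nondeterministic polynomial
space, which equals PSPACE by Savitch's theorem. Running through all matchings
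puts the second problem in PSPACE as well.

\citet{Gopalan2009} prove that the following problem is PSPACE-complete: given
a 3-CNF formula and two satisfying assignments \(s,t\), can \(s\) be turned
into \(t\) by changing one variable at a time while the formula stays
satisfied? Regard each clause as a constraint with \(b=2\) whose terms are its
literals. Add an unused variable if necessary, so that the number \(Q\) of
variables is even. Apply Lemma~\ref{lem:store} with \(Q/2\) homes of capacity
two for (i), or with one home of capacity \(Q\) for (ii). Then apply
Lemma~\ref{lem:lock}. The resulting market is constructed in polynomial time
and has exactly three stable matchings. Two are reachable, and \(\mu^0\) is
reachable if and only if \(s\) and \(t\) are connected.
\end{proof}

\section{Interpretation and Open Questions}
\label{sec:discussion}

\subsection{Temporary agents as a substitute for time}

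The many-to-one construction of \citet{Yang2026} reaches any stable matching
with the help of temporary agents. It uses at most four reversals, and its
length is linear in the numbers of doctors and seats. In the markets of
Theorem~\ref{thm:exponential}, temporary agents add nothing to the reachable
set, since that set is already the whole stable set. For \(b=2\) they
nevertheless shorten the required history exponentially. An observer of
\(\mu^0\) who knows that the market is young can infer that it once had other
participants.

Yang also asks about the least number \(\kappa_M(\mu)\) of temporary agents
needed to reach \(\mu\). This number is zero exactly when \(\mu\) is reachable
in our sense. By Theorem~\ref{thm:pspace}, computing it is PSPACE-hard in
responsive many-to-one markets under the continuations of
Section~\ref{sec:model}.

\subsection{Random turnover}

Suppose that the market starts empty and that at each date one of the \(n\)
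agents, drawn uniformly and independently, enters if absent and exits if
present. Fix a rule for the order of proposals. Every state can lead back to
the empty one, so the Markov chain is irreducible on the states that it can
visit. A stable matching of the full market thus has positive long-run
frequency exactly when it is reachable.

The population is uniformly distributed in the long run, so the empty state has
frequency \(2^{-n}\). In a marriage market, Theorem~\ref{thm:marriage} then
gives every reachable stable matching a frequency of at least
\(2^{-n}n^{-(n^2+1)/2}\).

Now take the markets of Theorem~\ref{thm:exponential} with \(b=2\), and put
\(R=4\cdot2^{\lfloor Q/2\rfloor}-7\). By Lemma~\ref{lem:lock}, \(\mu^0\) can
occur at a date only if the last \(R\) events avoided the six lock agents. Its
frequency is positive but at most
\[
  (1-6/n)^R=\exp\bigl(-2^{\Omega(n)}\bigr).
\]
With two-seat hospitals, a recurrent stable matching can thus be doubly
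exponentially rare. In a marriage market it cannot.

\subsection{What the results leave open}

The exponential bound depends on hospitals entering and exiting as units. If
each seat is a separate agent, Theorem~\ref{thm:marriage} applies. The lower
bounds are worst-case statements, and they use incomplete lists, some of which
are long. We have not optimized the constants.

The main unresolved case is a fixed total number \(Q\) of seats in large
hospitals. Theorem~\ref{thm:exponential} shows that any polynomial bound on age
must have degree at least \(\lfloor Q/2\rfloor\). We do not know whether such a
bound exists. In particular, Theorem~\ref{thm:pspace} lets the number of
two-seat hospitals grow in case (i) and the capacity of the large hospital grow
in case (ii). It says nothing about a market with a single two-seat hospital.

\section{Conclusion}

Counting reversals of scarcity measures how much past a stable matching
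requires. In marriage markets, a matching that the market's own agents can
produce at all can be produced in quadratically many events. When hospitals
open and close with all their seats, capacities of two can force exponentially
many reversals, and the existence of a history is PSPACE-complete to decide.
Splitting hospitals into seats preserves the stable set of a responsive market,
but it can change exponentially the time needed to reach one of its elements.

\begin{thebibliography}{99}
\bibitem[Cheng(2016)]{Cheng2016}
C.~T. Cheng.
On the stable matchings that can be reached when the agents go marching in one
by one.
\emph{SIAM Journal on Discrete Mathematics}, 30:2047--2063, 2016.
\end{thebibliography}

\end{document}
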